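# An elementary proof of quadratic convergence of proximal Gauss–Newton for nonnegative tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative decompositions of a tensor into rank-1 terms can be computed with the proximal Gauss–Newton (GN) method of Vervliet, Themelis, Patrinos and De Lathauwer. Their main theorem states that the method converges $Q$-quadratically near a regular exact decomposition, and its proof relies on the theory of inexact semismooth Newton methods. We prove the same theorem from Taylor's formula and compactness, for every stepsize and every choice of generalized Jacobians. We also give a short proof of their Gramian criterion for regularity, show that the criterion is necessary, and verify that their linesearch eventually accepts the GN step.

*Index Terms:* canonical polyadic decomposition, nonnegativity, Gauss–Newton, quadratic convergence

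## I. Introduction

A nonnegative canonical polyadic decomposition (CPD) of an $I_1\times\cdots\times I_N$ tensor $\mathcal T$ is a representation of $\mathcal T$ as a sum of $R$ outer products of nonnegative vectors. After normalizing these vectors, it is a zero $x=(a,\lambda)$ of

$$F(x)=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\otimes\cdots\otimes a_r^{(N)}-\mathcal T$$

in the set

$$\mathcal C=\{(a,\lambda)\mid a\ge0,\ \lambda\ge0,\ \|a_r^{(n)}\|=1\text{ for all }n,r\}.$$

Vervliet et al. [11] minimize $f=\frac12\|F\|^2$ over $\mathcal C$ by applying a GN method to the projected-gradient residual. Their main result [11, Thm. 1] is local $Q$-quadratic convergence to an exact decomposition at which all GN matrices are nonsingular. A condition on the Gramian guarantees this nonsingularity [11, Thm. 3].

The classical analysis of Newton's method meets two obstacles here. The residual is nonsmooth at a solution with zero entries, and the GN matrices omit the second derivatives of $F$, so they are not Jacobians of the residual.

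In this paper we avoid both obstacles by never differentiating the residual. We show that, up to higher-order terms, the GN matrix equals one of the matrices assumed nonsingular, and the residual equals *that same matrix* times the error. Quadratic convergence follows by subtraction. Section II proves Theorems 1 and 3 of [11] in full, using only calculus and linear algebra. Section III is a supplement on the linesearch and is not needed for these proofs.

### A. Related work

The proof in [11] establishes strong semismoothness of the residual [2, Props. 7.4.4 and 7.4.7] and treats the GN matrix as a perturbation of a Clarke Jacobian, which involves the Hessians of $F$. It then invokes a bound on nearby inverses [2, Lem. 7.5.2] and applies an inexact Newton theorem [2, Thm. 7.5.5] twice, first for a linear and then for a quadratic rate. Later work on related methods also uses semismoothness, both for GN directions [7] and for nonnegative spheres [4]. We know of no other proof written for the theorem, and we use none of these results.

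The closest idea goes back to Kojima and Shindo [6]: a piece of a piecewise smooth map that is active near a solution is also active at the solution. For the positive part, this fact underlies [3] as well. The method of [6] uses exact Jacobians of finitely many pieces, so applying it here would still require a perturbation argument for the omitted Hessians and an extension to a continuum of generalized Jacobians. The comparison below needs neither step. Its last line is the usual Newton error estimate; see, e.g., [8].

For nonsingularity we use the scaling directions of [11, Lem. 2] and the inequality $P^2\preceq P$. Hu et al. use this inequality in the same way for convex regularizers and small stepsizes [5, Prop. 3.1]. Section III specializes the unit-stepsize argument of [9], [10] to a zero residual.

### B. Notation

Tensors are identified with vectors. Norms are Euclidean or spectral, $J$ denotes the ordinary Jacobian, and $G(x)=JF(x)^\top JF(x)$ is the Gramian. A vector $v$ of the same size as $x$ has $NR$ factor blocks $v_r^{(n)}$ and $R$ weights. We write $[w]_+$ for the entrywise positive part, $\preceq$ for the semidefinite order, and $\mathrm B(x,\varepsilon)$ for a ball.

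## II. A direct analysis of the Gauss–Newton step

We first recall the method. Let $\nu$ be the map that divides each factor block by its norm and leaves the weights unchanged. It is smooth near $\mathcal C$ and fixes every point of $\mathcal C$. If each factor block of $w$ has a positive entry, the Cauchy–Schwarz inequality gives $\Pi_{\mathcal C}(w)=\nu([w]_+)$ for the projection onto $\mathcal C$.

The generalized Jacobians of $[\,\cdot\,]_+$ at $w$ are the diagonal matrices with $D_{ii}=1$ if $w_i>0$, $D_{ii}=0$ if $w_i<0$, and $D_{ii}\in[0,1]$ if $w_i=0$. Equivalently, they form the compact set

$$\mathcal D(w)=\{D\text{ diagonal}\mid 0\preceq D\preceq I,\ Dw=[w]_+\}.$$

Fix $\gamma>0$ and put $w=x-\gamma JF(x)^\top F(x)$. The residual and the set of GN matrices of [11, Eqs. (5)–(9)] are

$$\mathcal R_\gamma(x)=x-\nu([w]_+),\tag{1}$$

$$\hat J\mathcal R_\gamma(x)=\bigl\{I-J\nu([w]_+)\,D\,(I-\gamma G(x))\bigm| D\in\mathcal D(w)\bigr\}.\tag{2}$$

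At an exact decomposition, that is, a point $x^\star\in\mathcal C$ with $F(x^\star)=0$, we have $w=x^\star$. Thus $\hat J\mathcal R_\gamma(x^\star)$ consists of the matrices

$$H_D=I-QDB,\quad D\in\mathcal D(x^\star),\qquad\text{where } Q=J\nu(x^\star),\quad B=I-\gamma G(x^\star).\tag{3}$$

The following is [11, Thm. 1]. Feasibility of $x^\star$ is implicit in the statement there and is used in its proof.

**Theorem 1** (Local quadratic convergence). *Let $x^\star\in\mathcal C$ satisfy $F(x^\star)=0$, and let every matrix in $\hat J\mathcal R_\gamma(x^\star)$ be nonsingular. There are $\varepsilon,c>0$ such that, for every $x^0\in\mathrm B(x^\star,\varepsilon)$ and all choices $\hat H_k\in\hat J\mathcal R_\gamma(x^k)$, the iterates*

$$x^{k+1}=x^k-\hat H_k^{-1}\mathcal R_\gamma(x^k)$$

*are well defined, converge to $x^\star$, and satisfy $\|x^{k+1}-x^\star\|\le c\|x^k-x^\star\|^2$.*

*Proof.* The matrices (3) are nonsingular and form a compact set, so there is $\mu>0$ with $\|H_Dv\|\ge2\mu\|v\|$ for all $v$ and all $D\in\mathcal D(x^\star)$.

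Let $x=x^\star+e$ with $e$ small, and let $\hat H$ be the matrix in (2) given by any $D\in\mathcal D(w)$. As $\|D\|\le1$, all estimates below are uniform in $D$. From $F(x)=JF(x^\star)e+O(\|e\|^2)$ and $JF(x)=JF(x^\star)+O(\|e\|)$ we get

$$w=x^\star+Be+O(\|e\|^2).$$

In particular, $w_i>0$, and hence $D_{ii}=1$, wherever $x_i^\star>0$. The other entries of $x^\star$ are zero, so $Dx^\star=x^\star$. Therefore $D\in\mathcal D(x^\star)$ and

$$[w]_+=Dw=x^\star+DBe+O(\|e\|^2).$$

Inserting this into (1) and (2) and expanding $\nu$, $J\nu$ and $G$ at $x^\star$ gives

$$\mathcal R_\gamma(x)=H_De+O(\|e\|^2),\qquad \hat H=H_D+O(\|e\|).\tag{4}$$

For small $e$, the second relation implies $\|\hat Hv\|\ge\mu\|v\|$ for all $v$. So $x^+=x-\hat H^{-1}\mathcal R_\gamma(x)$ exists, and by (4),

$$\mu\|x^+-x^\star\|\le\|\hat He-\mathcal R_\gamma(x)\|=O(\|e\|^2).$$

Thus $\|x^+-x^\star\|\le c\|e\|^2$ on some ball $\mathrm B(x^\star,\varepsilon)$. Decrease $\varepsilon$ so that $c\varepsilon\le\frac12$. Then every step stays in the ball and at least halves the error. ∎

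The matrix $D$ may change at every iteration, and neither strict complementarity nor a small $\gamma$ is required.

We next characterize the hypothesis of Theorem 1. Write $x^\star=(a,\lambda)$ and $J_\star=JF(x^\star)$. The matrix $Q$ is block diagonal, with blocks $I-a_r^{(n)}a_r^{(n)\top}$ for the factors and the identity for the weights. It is therefore the orthogonal projector onto

$$V=\{v\mid v_r^{(n)}\perp a_r^{(n)}\text{ for all }n,r\}.$$

The tensor structure enters only through the following count.

**Lemma 2** (Nullity of the Gramian). $\ \dim\ker G(x^\star)=NR+\dim(V\cap\ker J_\star)$.

*Proof.* On $\ker G(x^\star)=\ker J_\star$, consider the linear map $v\mapsto(\langle a_r^{(n)},v_r^{(n)}\rangle)_{n,r}\in\mathbb R^{NR}$. Its kernel is $V\cap\ker J_\star$, so it suffices to show that it is onto. Take the vector with $a_r^{(n)}$ in block $(n,r)$, with $-\lambda_r$ as its $r$th weight, and with zeros elsewhere. It lies in $\ker J_\star$ by multilinearity, and it is mapped to the $(n,r)$th standard basis vector. ∎

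The "if" part of the next theorem is [11, Thm. 3].

**Theorem 3** (Nonsingularity). *Let $x^\star\in\mathcal C$, $F(x^\star)=0$ and $\gamma>0$. All matrices in $\hat J\mathcal R_\gamma(x^\star)$ are nonsingular if and only if $G(x^\star)$ has exactly $NR$ zero eigenvalues.*

*Proof.* By Lemma 2, it suffices to show that $\ker H_D\subseteq V\cap\ker J_\star$ for all $D\in\mathcal D(x^\star)$, with equality for $D=I\in\mathcal D(x^\star)$.

The matrices $D$ and $Q$ commute, because $D$ is the identity on the support of $x^\star$ and the rows and columns of $I-Q$ vanish outside that support. Hence $P=QD$ is symmetric with $0\preceq P\preceq I$. If $H_Dv=0$, then $v=Pu$ with $u=Bv$. So $v\in V$, and

$$\gamma\|J_\star v\|^2=\langle v,v-u\rangle=\langle u,(P^2-P)u\rangle\le0.$$

This gives $J_\star v=0$. Conversely, if $v\in V\cap\ker J_\star$, then $H_Iv=v-Qv=0$. ∎

In particular, the hypothesis of Theorem 1 does not depend on $\gamma$, and it can be tested on the single matrix $H_I$.

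## III. The linesearch near a solution

Algorithm I of [11] embeds the GN step in the PANOC linesearch [9]. Its merit function is the forward-backward envelope

$$\varphi_\gamma(x)=\min_{v\in\mathcal C}\Bigl\{f(x)+\langle\nabla f(x),v-x\rangle+\tfrac1{2\gamma}\|v-x\|^2\Bigr\}.\tag{5}$$

Let $z\in\Pi_{\mathcal C}(w)$ be a minimizer and put $r=x-z$. Fix $\alpha,\beta\in(0,1)$ and write $\sigma=(1-\alpha)/(2\gamma)$. The algorithm stops if $\|r\|^2/\gamma$ is at most a given tolerance. Otherwise, it picks $\hat H\in\hat J\mathcal R_\gamma(x)$ and a solution $d$ of $\hat H^\top\hat Hd=-\hat H^\top r$. It then tries $x^+=(1-\tau)z+\tau(x+d)$ for $\tau=1,\frac12,\frac14,\dots$ until

$$\varphi_\gamma(x^+)\le\varphi_\gamma(x)-\beta\sigma\|r\|^2.\tag{6}$$

Throughout, the current point and each trial point, with their own $z$ and $r$, must first pass the test

$$f(z)\le\varphi_\gamma(x)-\sigma\|r\|^2.\tag{7}$$

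On failure, $\gamma$ is halved and the iteration restarts from the current point.

**Theorem 4** (Unit stepsize). *Consider an infinite run in which $\gamma$ is halved finitely often and $z^k\to x^\star$, where $x^\star$ is as in Theorem 1. Then $\tau=1$ is accepted for all large $k$, the iterates $x^k$ converge $Q$-quadratically to $x^\star$, and $\|z^k-x^\star\|=O(\|x^k-x^\star\|)$.*

*Proof.* Discard the iterations before $\gamma$ becomes constant. Since $f\ge0$, (7) gives $\varphi_\gamma(x^k)\ge\sigma\|r^k\|^2\ge0$. Summing (6) yields $r^k\to0$, so $x^k\to x^\star$. For large $k$, (4) then gives

$$\mu\|x^k-x^\star\|\le\|r^k\|=O(\|x^k-x^\star\|),$$

which implies the bound on $z^k=x^k-r^k$.

By Theorem 1, the first trial point $y=x^k+d^k$ satisfies $\|y-x^\star\|=O(\|r^k\|^2)$. Choose $v=x^\star$ in (5). As $f$ and $\nabla f$ vanish at $x^\star$, we obtain

$$\varphi_\gamma(y)\le O(\|y-x^\star\|^2)=O(\|r^k\|^4).$$

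The right-hand side of (6) is at least $(1-\beta)\sigma\|r^k\|^2$, so $y$ passes (6) for large $k$. It also passes (7), because $\gamma$ is no longer halved. Hence $x^{k+1}=y$, and Theorem 1 gives the rate. ∎

Theorem 4 is not a proof of all of [11, Thm. 5], a further statement which that paper derives from earlier work on PANOC. We obtain the $Q$-rate for $x^k$, the sequence measured in the experiments of [11]. For $z^k$ we obtain an $R$-quadratic rate, whereas a $Q$-rate is stated there. We also assume the global conclusions of that statement. Some restriction is needed for them, as the following example shows.

**Example 5** (Unrestricted directions). Let $N=3$, $R=1$, $u=(1,1)/\sqrt2$, $p=(1,-1)/\sqrt2$ and $\mathcal T=u\otimes u\otimes u$. At $x=(u,u,2u,0)$, for every $\gamma>0$,

$$z=(u,u,u,2\gamma),\qquad \hat H=\operatorname{blkdiag}\bigl(uu^\top,\ uu^\top,\ \tfrac12(I+uu^\top),\ 4\gamma\bigr).$$

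So $d=(tp,tp,-u,\frac12)$ solves $\hat Hd=-r$ for every $t\in\mathbb R$. Choosing $v=(u,u,u,\frac12)$ in (5) gives

$$\varphi_\gamma(x+d)\le\tfrac18(1+t^2)^2-\tfrac12t^2(1+t^2)+t^2/\gamma.$$

This is negative for large $t$, so $x+d$ fails (7). With such directions, $\gamma$ is halved forever while $x$ stays fixed, $z$ stays bounded, and $\|r\|^2/\gamma=\gamma^{-1}+4\gamma\ge4$. The variant of PANOC in [1] requires $\|d\|=O(\|r\|)$, which excludes these choices.

## IV. Conclusion and future work

Local quadratic convergence of the proximal GN method follows from the identities $Dw=[w]_+$ and $Dx^\star=x^\star$, which reduce the nonsmooth step to a Taylor expansion. Its hypothesis holds exactly when rescaling the factors accounts for the whole kernel of the Gramian.

We leave open whether the projected points $z^k$ always have a $Q$-quadratic rate, and whether minimum-norm directions suffice for global convergence.
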